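# A NOTE ON VOLUMES AND THE SUPERLINEAR CONVERGENCE OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Moret's theorem on GMRES for an invertible operator $A=\lambda I+K$ in a Hilbert space, with $\lambda\ne0$ and $K$ compact. The residual norm is written as the volume of a parallelepiped. Shearing this parallelepiped gives both the $q$-superlinear convergence and the bound by products of the singular values of $K$ and $A^{-1}$.

**Key words.** GMRES method, superlinear convergence, compact operators, singular values, Gram determinants

**AMS subject classification.** 65F10

## 1. Introduction.

When $A=\lambda I+K$ is an invertible operator on a Hilbert space, with $\lambda\neq0$ and $K$ compact, the singular values of $K$ control how fast Krylov subspace methods solve $Au=f$. If these values are $p$-summable, the typical estimate for the residuals is

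$$\|r_n\|^{1/n}=O(n^{-1/p}), \tag{1.1}$$

as found by Winther [8] for conjugate gradients in the self-adjoint positive definite case. For GMRES [6], Moret [4, Thm. 1] established $q$-superlinear convergence, together with a bound by products of singular values which implies (1.1) for any $p>0$. His proof rests on a recurrence expressing $\|r_n\|/\|r_{n-1}\|$ through two orthonormal systems. He derives it by comparing GMRES with the Galerkin method, treating separately the steps at which the Galerkin equation is singular. He then converts the product of the ratios into two triangular determinants and estimates them by a quoted inequality. Eiermann and Ernst [2, Lemma 3.3] obtain the recurrence in their study of angles between subspaces. Blechta [1] starts from the recurrence and the same determinant inequality, and treats compact perturbations of more general operators. Nguyen, Cools, and Le [5, Thm. 3.3] estimate two-step residual ratios by weak convergence of the normalized residuals, after obtaining convergence from [1].

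In this note we prove the whole of Moret's theorem from one observation: $\|r_n\|$ is the volume spanned by $f$ and $n$ orthonormal vectors, and this volume does not change when $KA^{-1}$ is applied to those vectors one at a time, beginning with the last. The first replacement gives the $q$-superlinear convergence, and all $n$ replacements give the product bound. No Arnoldi basis, Galerkin iterate, angle, or rotation is needed, and no recurrence has to be established beforehand. The one inequality on singular values that we use is proved here in a few lines.

Several ingredients are borrowed. Expressing a distance by Gram determinants is classical; for GMRES residuals see Sadok [7]. The vectors $z_j$ below and the use of the operator $KA^{-1}=I-\lambda A^{-1}$ come from [4]. The compactness step is the one used in [1], and Lemma 2 goes back to Horn [3]. The simplification lies in identity (2.2) and its two uses.

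## 2. Volumes and superlinear convergence of GMRES.

Throughout, $A$ is a bounded linear operator with bounded inverse on a complex Hilbert space $H$, and $f\in H$. Put $W^{(0)}=\{0\}$ and $W^{(n)}=\operatorname{span}\{f,Af,\ldots,A^{n-1}f\}$. The $n$th GMRES residual $r_n=f-Au_n$ is by definition the shortest one with $u_n\in W^{(n)}$, so that

$$\|r_n\|=\operatorname{dist}(f,AW^{(n)}).$$

Let $N=\sup_n\dim W^{(n)}$; then $\dim W^{(n)}=\min\{n,N\}$. If $N$ is finite, $A$ maps $W^{(N)}$ injectively into itself, hence onto itself, and $r_n=0$ for $n\ge N$. If $N$ is infinite, no residual vanishes. We may therefore confine ourselves to $n\le N$. The convergence is called *$q$-superlinear* if the method terminates or $\|r_n\|/\|r_{n-1}\|\to0$.

Orthonormalizing $Af,A^2f,\ldots$, we obtain vectors $z_1,z_2,\ldots$, the first $n$ of which span $AW^{(n)}$. Thus, for $1\le k\le N$,

$$A^{-1}z_k\in W^{(k)}=\operatorname{span}\{f,z_1,\ldots,z_{k-1}\}. \tag{2.1}$$

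The *volume* spanned by $x_1,\ldots,x_n\in H$ is

$$V(x_1,\ldots,x_n)=(\det X^*X)^{1/2},$$

where $X:\mathbb C^n\to H$ has columns $x_1,\ldots,x_n$. It equals $1$ for an orthonormal system, including the empty one, and $0$ for a dependent system. We recall two elementary rules.

(a) *Replacing $X$ by $XC$, with $C$ a square matrix, multiplies the volume by $|\det C|$.* In particular, the volume is unchanged if the vectors are permuted, or if a combination of the other vectors is subtracted from one of them.

(b) *The volume equals the distance of any one vector $x_k$ from the span of the others, times the volume of the others.* This distance is at most $\|x_k\|$.

Rule (a) is the product rule for determinants. For (b), subtract from $x_k$ its orthogonal projection on the span of the others and move it to the last place; this makes $X^*X$ block diagonal.

LEMMA 1. *Let $\lambda$ be any scalar and $B=I-\lambda A^{-1}$. Then, for $0\le k\le n\le N$,*

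$$\|r_n\|=V(f,z_1,\ldots,z_k,Bz_{k+1},\ldots,Bz_n). \tag{2.2}$$

*Proof.* For $k=n$ this is rule (b) applied to the vector $f$. In passing from $k$ to $k-1$ we subtract $\lambda A^{-1}z_k$ from $z_k$. By (2.1) this is a combination of the preceding vectors, so the volume is unchanged. ∎

As in [4], the singular values of a bounded operator $T$ on $H$ are the numbers

$$\sigma_j(T)=\inf\{\|T-F\|:\ \operatorname{rank}F<j\},\qquad j=1,2,\ldots,$$

where $F$ ranges over bounded operators on $H$. In particular, $\sigma_j(T)\le\|T\|$.

LEMMA 2 (cf. [3]). *For every bounded operator $T$ on $H$ and all $x_1,\ldots,x_n\in H$,*

$$V(Tx_1,\ldots,Tx_n)\le\Bigg[\prod_{1\le j\le n}\sigma_j(T)\Bigg]V(x_1,\ldots,x_n).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If the $x_j$ are dependent, both sides vanish. Otherwise, let $\operatorname{rank}F<n$, so that $F$ annihilates a unit vector in their span. By (a), a change of basis in this span multiplies both sides by the same positive number. We may thus take the $x_j$ orthonormal, with $Fx_n=0$. Then (b) and the induction hypothesis give

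$$\frac{V(Tx_1,\ldots,Tx_n)}{V(x_1,\ldots,x_n)}\le V(Tx_1,\ldots,Tx_{n-1})\,\|(T-F)x_n\|\le\Bigg[\prod_{1\le j<n}\sigma_j(T)\Bigg]\|T-F\|.$$

The quotient on the left does not depend on the basis, so we can take the infimum over $F$. ∎

THEOREM 1 (Moret [4]). *Let $A$ be invertible and let $K=A-\lambda I$ be compact for some $\lambda\ne0$. Then the convergence of* GMRES *is $q$-superlinear and, for every $n\ge1$,*

$$\|r_n\|\le\Bigg[\prod_{1\le j\le n}\sigma_j(K)\,\sigma_j(A^{-1})\Bigg]\|f\|. \tag{2.3}$$

*If, in addition, $S=\sum_{j\ge1}\sigma_j(K)^p<\infty$ for some $p>0$, then* (1.1) *holds.*

*Proof.* The operator $B=I-\lambda A^{-1}=KA^{-1}$ is compact. By Lemma 1 and (b),

$$\|r_n\|=V(f,z_1,\ldots,z_{n-1},Bz_n)\le V(f,z_1,\ldots,z_{n-1})\,\|Bz_n\|=\|r_{n-1}\|\,\|Bz_n\|.$$

If $N$ is infinite, the orthonormal sequence $\{z_n\}$ tends weakly to zero, whence $\|Bz_n\|\to0$. So the convergence is $q$-superlinear.

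Next, by Lemma 1 with $k=0$ and (b),

$$\|r_n\|=V(f,Bz_1,\ldots,Bz_n)\le\|f\|\,V(KA^{-1}z_1,\ldots,KA^{-1}z_n). \tag{2.4}$$

Applying Lemma 2 to $K$ and then to $A^{-1}$, and using $V(z_1,\ldots,z_n)=1$, we get (2.3).

Lastly, (2.3) and the inequality between the geometric and arithmetic means of $\sigma_1(K)^p,\ldots,\sigma_n(K)^p$ give

$$\|r_n\|^{1/n}\le\|f\|^{1/n}\,\|A^{-1}\|\,(S/n)^{1/p},$$

and (1.1) follows. ∎

We remark that (2.4) does not depend on compactness and holds for every scalar $\lambda$. Applying Lemma 2 there just once, to $B$, also recovers Blechta's bound $\|r_n\|\le\|f\|\prod_{1\le j\le n}\sigma_j(I-\lambda A^{-1})$ for bounded invertible $A$ [1, Lemma 4.3].
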